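# ESTIMATING THE MSE OF RETRAINED MODELS ON ARBITRARY BOUNDED STREAMS AT ALMOST EVERY SCALE OF LABEL DELAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed model often has to be evaluated before its labels arrive. Existing guarantees for this task need a statistical relation between past and present data, or a model that stays fixed. We show that both can be dropped at almost every scale of delay. Consider any stream of $n$ examples and any sequence of retrained models, with labels and predictions in $[0,1]$. From the retired models we build a check model that estimates the Mean Squared Error (MSE) of the newest model on inputs that are still unlabeled. Its root-mean-square error over time is at most $\delta$ for all label delays outside $O(\delta^{-2})$ dyadic ranges, which depend on the stream. We then determine the minimax error for every bounded loss on an infinite input space. Averaged over time and over a log-uniform delay, it equals, up to universal constants, the sequential Rademacher complexity of the loss at depth $\log n$. It is therefore $\Theta(1/\sqrt{\log n})$ for MSE and accuracy, and it does not vanish for the coverage of real-valued prediction bounds.

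## 1 INTRODUCTION

A machine learning system in production receives inputs at once and labels after a delay. Meanwhile, its data distribution drifts and its model is replaced by retraining. The operator wants to know how well the newest model is doing on the inputs whose labels are missing.

A common approach compares the model's predictions with those of a *check model* (Chuang et al., 2020; Chen et al., 2021). Anonymous (n.d.), the starting point of this paper, extends this approach to regression and trains the check model directly to reduce the MSE estimation error. That work regards estimation without assumptions as infeasible and adopts covariate shift. Its error bound treats a fixed model and identical training and operational distributions, and its argument for overfitted models is heuristic.

At any single, prescribed delay, estimation without assumptions is indeed impossible. The theory of selective prediction shows, however, that a bounded sequence cannot be unpredictable at many time scales at once (Drucker, 2013; Qiao & Valiant, 2019). At most scales, the recent loss of a *frozen* model predicts its upcoming loss. Retraining breaks this argument. A new model may have memorized every available label, so its past loss need not carry any information.

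In this paper, we solve the problem for arbitrary retraining. Retired models have been tested on labels that arrived after their release, and they can be compared with the new model on unlabeled inputs. This turns out to be enough, even when successive models are very different.

Our contributions are as follows:

- We give an explicit, deterministic MSE estimator for labels and predictions in $[0,1]$. On every stream, its time-averaged squared errors, *summed over all dyadic ranges of the delay*, are bounded by a universal constant (Theorem 3). This is the order that is already optimal for a frozen model.
- For every bounded loss on an infinite input space, we determine the minimax error, averaged over time and log-uniform delay, up to universal constants (Theorems 6 and 7). It vanishes exactly when a function class defined by the loss is online learnable (Corollary 8).
- We prove that, in the worst case, both the unlabeled inputs and the retired models are necessary (Proposition 9).

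## 2 PRELIMINARY

We first define the problem and then describe the closest earlier results.

### 2.1 PROBLEM FORMULATION

Let $\mathbb X$ be an infinite input space, $\mathbb Y$ a label space, $\mathbb A$ a prediction space, and $\ell:\mathbb A\times\mathbb Y\to[0,1]$ a known loss. A *stream* consists of examples $(x_s,y_s)_{s=1}^n$ and models $f_0,\dots,f_{n-1}:\mathbb X\to\mathbb A$. The model $f_t$ is released when the labels $y_1,\dots,y_t$ are available. Nothing is assumed about how the examples or models are produced.

A *window* is a pair of integers $(t,w)$ with $t\ge0$, $w\ge1$ and $t+w\le n$. The *delay* $w$ is the number of inputs awaiting labels. The operational loss is

$$R(t,w):=\frac1w\sum_{s=t+1}^{t+w}\ell(f_t(x_s),y_s). \tag{1}$$

This is the MSE when $\mathbb A=\mathbb Y=[0,1]$ and $\ell(a,y)=(a-y)^2$.

**Definition 1** (Monitoring problem)**.** For each window $(t,w)$, a *monitor* outputs $\widehat R(t,w)$ using only $x_1,\dots,x_{t+w}$, $y_1,\dots,y_t$ and $f_0,\dots,f_t$. Its error is $E(t,w):=|R(t,w)-\widehat R(t,w)|$.

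Let $L:=\lfloor\log_2n\rfloor+1$. The delays fall into the *octaves* $W_k:=\{w:2^{k-1}\le w<2^k\}$, $k=1,\dots,L$. Let $\nu$ be the distribution on windows with $\nu(t,w)\propto1/w$. The minimax error is

$$\mathcal E_n(\ell):=\inf_{\text{monitor}}\ \sup_{\text{stream}}\ \mathbb E_{(t,w)\sim\nu}[E(t,w)], \tag{2}$$

where the expectation includes any randomness of the monitor. The letter $C$ denotes universal constants.

### 2.2 RELATED WORKS

Three lines of research are relevant.

**Performance estimation under statistical assumptions.** Garg et al. (2022) show that estimation from one labeled source and one unlabeled target requires assumptions on the shift. For i.i.d. data, progressive validation estimates the average risk of a sequence of models (Blum et al., 1999), and Pardeshi et al. (2025) track the current model when the learner is stable. Gastpar et al. (2024) and Feldman et al. (2026) study when the risk of a fitted model can be estimated from its own i.i.d. training sample. Our streams have no underlying distribution.

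**Selective prediction.** This is the closest line of work. Drucker (2013) and Qiao & Valiant (2019) show that the mean of an arbitrary bounded sequence over a suitably random window can be predicted with squared error $O(1/\log n)$, and that this rate is optimal. See also Chen et al. (2020) and Liu & Qiao (2025). This handles the case $f_0=f_1=\cdots$ for every bounded loss, without unlabeled inputs. Qiao & Valiant (2019; 2021) also select a good model from a fixed finite class. These results do not estimate the loss of a newly fitted model, for which we show that unlabeled inputs are necessary and that the answer depends on the loss. We borrow their idea that different time scales share a bounded budget of unpredictability.

**Boosting and online learning.** Correcting a label forecast along directions in which it fails a test is the idea behind multicalibration (Hébert-Johnson et al., 2018), which Kim et al. (2022) apply to covariate shift. Passing each example through a cascade of learners comes from online boosting (Beygelzimer et al., 2015; Brukhim et al., 2020). Sequential Rademacher complexity is due to Rakhlin et al. (2015), and Lemma 5 uses the extremal-function method of Pisier (1975) and Burkholder (see Foster et al., 2018). Our construction assigns one stage of the cascade to each time scale and uses retired models as tests. The main technical step shows that the cascade can be frozen while labels are missing, at the cost of only a constant factor.

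## 3 PROPOSED METHOD

We describe the check model, analyze it for the MSE, and then treat general losses. All proofs are in the Appendix.

### 3.1 A CHECK MODEL BUILT FROM RETIRED MODELS

The method has three ingredients, specified later for each loss:

- a feature map $\phi$ from $\mathbb A$ to a vector space;
- a read-out $v(h,a)$, which forecasts the loss of a prediction $a$ from a vector $h$;
- a nondecreasing $\lambda$-Lipschitz function $c:\mathbb R\to\mathbb R$ with $c(0)=0$.

Level $k\in\{1,\dots,L\}$ has the time constant $T_k:=2^{k+1}$. It gives a model of age $u\ge0$ the weight

$$\mu_k(u):=\tfrac13\,T_k^{1/2}(T_k+u)^{-3/2}.$$

For each model $f_m$ and level $k$, we keep a number $e_{m,k}(t)$, which is zero for $t\le m$. Set $\alpha_{m,k}(t):=\mu_k(t-m)\,c(e_{m,k}(t))$ for $m\le t$, and $\alpha_{m,k}(t):=0$ for $m>t$. For $0\le k\le L$, the check model at time $t$ combines the levels coarser than $k$:

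$$h_{t,k}(x):=\sum_{j=k+1}^{L}\ \sum_{m\le t}\alpha_{m,j}(t)\,\phi(f_m(x)). \tag{3}$$

When $y_s$ arrives, we record by how much the loss of each model was misjudged and update a moving average:

$$z_{m,k}(s):=\ell(f_m(x_s),y_s)-v\big(h_{s-1,k}(x_s),f_m(x_s)\big)\qquad(m<s), \tag{4}$$

$$e_{m,k}(s):=e_{m,k}(s-1)+\frac{z_{m,k}(s)-e_{m,k}(s-1)}{T_k}. \tag{5}$$

We put $z_{m,k}(s):=0$ for $s\le m$, so Eq. (5) holds for all $s\ge1$. For $w\in W_k$, the estimate is

$$\widehat R(t,w):=\frac1w\sum_{s=t+1}^{t+w}v\big(h_{t,k}(x_s),f_t(x_s)\big). \tag{6}$$

It uses no label or model from after time $t$.

### 3.2 BOUNDING THE MSE ESTIMATION ERROR

For $w\in W_k$, the error splits into two parts:

$$R(t,w)-\widehat R(t,w)=\underbrace{\frac1w\sum_{s=t+1}^{t+w}z_{t,k}(s)}_{=:\rho(t,w)}+\frac1w\sum_{s=t+1}^{t+w}\Big[v\big(h_{s-1,k}(x_s),f_t(x_s)\big)-v\big(h_{t,k}(x_s),f_t(x_s)\big)\Big]. \tag{7}$$

The first part is the error of a check model that keeps receiving labels. The second is the cost of freezing it at time $t$.

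For the analysis only, append an arbitrary model $f_n$ and example $(x_{n+1},y_{n+1})$. Our first lemma will show that a level with large moving averages improves the check model that it passes to the finer levels.

**Lemma 1.** Fix $m\le n$ and $k$. Abbreviate $\mu=\mu_k(s-1-m)$, $e=e_{m,k}(s-1)$ and $z=z_{m,k}(s)$. Then

$$\sum_{s=m+1}^{n+1}\mu\,c(e)\,z\ \ge\ \sum_{s=m+1}^{n+1}\mu\left(c(e)\,e-\frac{\lambda(z-e)^2}{2T_k}\right).$$

For $p\in\{1,2\}$, write $\|F\|_p:=(\frac1n\sum_{t=0}^n|F(t)|^p)^{1/p}$, where undefined terms count as zero. Define

$$A_k:=\Big(\frac1n\sum_{t=0}^n\sum_{m\le t}\mu_k(t-m)|e_{m,k}(t)|^p\Big)^{1/p}.$$

For $k\ge2$, let $d_k(s):=\max_m|z_{m,k}(s)-z_{m,k-1}(s)|$ and $D_k:=\|d_k\|_p$. The movement of the coefficients is measured by

$$\Delta_k(t,u):=\sum_{j>k}\sum_m|\alpha_{m,j}(u)-\alpha_{m,j}(t)|,\qquad \overline\Delta_k(t):=2^{1-k}\sum_{\substack{t\le u<t+2^k\\u\le n}}\Delta_k(t,u).$$

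Note that $\frac1w\sum_{s=t+1}^{t+w}\Delta_k(t,s-1)\le\overline\Delta_k(t)$ for every window with $w\in W_k$.

**Lemma 2.** For $p\in\{1,2\}$ and every $k$,

$$\|\overline\Delta_k\|_p\le\lambda\Big(13A_k+3\sum_{j>k}2^{k-j}(A_j+D_j)\Big).$$

The proof uses the heavy tail of $\mu_k$. Each level keeps testing the older models on which the coarser levels rely, and so controls how fast their coefficients move.

We call a loss *bilinear* if $\ell(a,y)=b(a)+\langle\phi(a),\psi(y)\rangle$, where $\phi$ and $\psi$ take values in the unit ball of a Hilbert space. The squared loss on $[0,1]$ is bilinear, with

$$b(a)=(a-\tfrac12)^2,\qquad \phi(a)=\tfrac1{\sqrt2}\,(1-2a,\ 1),\qquad \psi(y)=\sqrt2\,\big(y-\tfrac12,\ (y-\tfrac12)^2\big).$$

For bilinear losses we take $c(e)=e$ and $v(h,a)=b(a)+\langle\phi(a),h\rangle$. For the MSE, the update at time $s$ then needs one prediction from each stored model and $O(sL)$ arithmetic operations.

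**Theorem 3.** For every bilinear loss, including the squared loss on $[0,1]$, and for every stream, the monitor (6) satisfies

$$\sum_{k=1}^{L}\ \frac1n\sum_{t=0}^{n-1}\ \max_{w\in W_k,\ t+w\le n}E(t,w)^2\ \le\ C, \tag{8}$$

where an empty maximum is zero. In particular, for every $\delta>0$, the $k$-th summand exceeds $\delta^2$ for at most $C/\delta^2$ octaves, regardless of $n$.

The bound holds for each stream individually. It therefore covers covariate shift, concept drift, interpolating models, and data that react to the deployed model.

**Remark 4.** Exceptional octaves cannot be avoided. Fix $w$, let all models predict $0$, and let the labels be independent fair bits, each repeated $\lceil w/2\rceil$ times. Every window of length $w$ contains a complete unseen block, so every monitor has expected error at least $1/4$ at this delay. Theorem 3 says that no choice of data and retraining produces errors of constant size in more than a bounded number of octaves.

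### 3.3 THEORETICAL ANALYSIS FOR GENERAL LOSSES

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. The sequential Rademacher complexity of the loss is

$$\mathfrak R_L(\ell):=\sup_{a_1,\dots,a_L}\ \mathbb E\Big[\sup_{y\in\mathbb Y}\frac1L\sum_{i=1}^L\sigma_i\,\ell\big(a_i(\sigma_{<i}),y\big)\Big], \tag{9}$$

where the supremum is over maps $a_i:\{\pm1\}^{i-1}\to\mathbb A$. It is the complexity of the class $\mathcal F_\ell:=\{\ell(\cdot,y):y\in\mathbb Y\}$, in which labels play the role of hypotheses. It involves neither the inputs nor the architecture of the models.

We now take $\phi(a):=\ell(a,\cdot)$, a bounded function on $\mathbb Y$. The next lemma supplies the read-out.

**Lemma 5.** Let $\varepsilon\ge\mathfrak R_L(\ell)$. There is a real-valued functional $\Psi$ on bounded functions $h:\mathbb Y\to\mathbb R$ with the following properties. Set $v(h,a):=\Psi(h+\phi(a))-\Psi(h)$, and let $g=\sum_i\beta_i\phi(a_i)$ be any finite combination, with $r:=\sum_i|\beta_i|$. Then:

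(a) $\sup h\le\Psi(h)\le\sup h+L\varepsilon$ and $0\le v(h,a)\le1$;

(b) if $r\le1$, then $\Psi(h+g)\le\Psi(h)+\sum_i\beta_i\,v(h,a_i)+2\varepsilon$;

(c) $|v(h+g,a)-v(h,a)|\le2\varepsilon\lceil r\rceil$.

We run the same method with this read-out and with $c(e)=\max(-1,\min(1,e/\varepsilon))$. We make no claim that $\Psi$ can be computed efficiently for a general loss.

**Theorem 6.** For every loss with values in $[0,1]$ and every $n$, there is a deterministic monitor that satisfies $\mathbb E_{(t,w)\sim\nu}[E(t,w)]\le C\,\mathfrak R_L(\ell)$ on every stream.

**Theorem 7.** For every loss with values in $[0,1]$ and every $n$, there is a random stream with $n$ distinct inputs on which every monitor, possibly randomized, has $\mathbb E[E(t,w)]\ge\mathfrak R_L(\ell)/20$ at every window.

Since Theorem 7 holds at every window, no other fixed distribution on windows gives a better rate than $\nu$. Rakhlin et al. (2015) show that a bounded class is online learnable under the absolute loss if and only if its sequential Rademacher complexity tends to zero. Theorems 6 and 7 thus give a complete characterization.

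**Corollary 8.** For every loss with values in $[0,1]$ and every $n$,

$$\tfrac1{20}\,\mathfrak R_{\lfloor\log_2n\rfloor+1}(\ell)\ \le\ \mathcal E_n(\ell)\ \le\ C\,\mathfrak R_{\lfloor\log_2n\rfloor+1}(\ell).$$

In particular, $\mathcal E_n(\ell)\to0$ if and only if $\mathcal F_\ell$ is online learnable.

### 3.4 PRACTICAL REQUIREMENTS: UNLABELED INPUTS AND RETIRED MODELS

A frozen model can be monitored from its past losses alone. Under arbitrary retraining, both additional resources used by our method are needed.

**Proposition 9.** Consider the squared loss on $[0,1]$. In each case below, there is a random stream on which the stated bound holds at every window.

(a) Every monitor that does not see $x_{t+1},\dots,x_{t+w}$ has expected error at least $1/2$.

(b) Fix an integer $r\ge0$. Suppose that the monitor sees the models $f_m$, $m<t$, only on $x_1,\dots,x_t$, except for $r$ adaptively chosen ones that it sees in full. Then its expected error is at least $1/(8\sqrt{4r+1})$, and at least $1/2$ if $r=0$.

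The case $r=0$ includes every method that uses only the training data, the current model and the operational inputs, such as the one-step and two-step estimators in Anonymous (n.d.). The construction in (b) uses models whose quality is not determined by the observed training data, as Definition 1 allows.

## 4 EXAMPLES

We apply Corollary 8 to common metrics. Table 1 summarizes the results.

Table 1: Order of $\mathcal E_n(\ell)$ under arbitrary retraining. For a frozen model, every row would be $O(1/\sqrt{\log n})$.

| Metric | Minimax error |
|---|---|
| Squared or absolute error on $[0,1]$ | $1/\sqrt{\log n}$ |
| Misclassification, any number $q\ge2$ of classes | $1/\sqrt{\log n}$ |
| Miscoverage of arbitrary label sets, $q\ge2$ classes | $\min\{1,\sqrt{\log q/\log n}\}$ |
| Miscoverage of a real-valued upper bound | $1$ |

**Bilinear losses.** The absolute error is bilinear because $|a-y|=a+\langle1-2\cdot\mathbf 1_{[0,a]},\mathbf 1_{[0,y]}\rangle$ in $L^2[0,1]$. Misclassification is bilinear through one-hot vectors. For any bilinear loss, $\mathfrak R_L\le\frac1L\mathbb E\|\sum_i\sigma_i\phi(a_i)\|\le L^{-1/2}$. Eq. (15) gives the matching lower bound for the first two rows.

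**Binary losses.** If $\ell$ is $\{0,1\}$-valued and $\mathcal F_\ell$ has Littlestone dimension $d$, then $\mathfrak R_L=\Theta(\min\{1,\sqrt{d/L}\})$ (Ben-David et al., 2009; Alon et al., 2021). Binary search gives $d=\lfloor\log_2q\rfloor$ for label sets and $d=\infty$ for $\ell(a,y)=\mathbf 1_{y>a}$.

**Failure for a simple learner.** The last row needs no elaborate retraining. Let $y_s=\frac12+\sum_{u=1}^s\sigma_u2^{-u-1}$ for $s\ge0$, and let $f_t\equiv y_t$ repeat the latest label. For $\ell(a,y)=\mathbf 1_{y>a}$, we have $R(t,w)=\mathbf 1_{\sigma_{t+1}=1}$ at every delay. This is a fair bit independent of the past.

## 5 CONCLUSION

We showed that the MSE of arbitrarily retrained models can be estimated on every bounded stream at all but a few scales of label delay. We also determined the minimax error for every bounded loss up to constants. The results are theoretical. Our constants are large, the monitor does not identify the exceptional scales, and the logarithmic rate is unavoidable in this generality. The design lesson is to keep retired models running, since their predictions are what make a new model's performance estimable.

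## REFERENCES

Noga Alon, Omri Ben-Eliezer, Yuval Dagan, Shay Moran, Moni Naor, and Eylon Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

Anonymous. A one-step MSE estimation of models in production. Manuscript under double-blind review, n.d.

Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

Alina Beygelzimer, Elad Hazan, Satyen Kale, and Haipeng Luo. Online gradient boosting. In *NeurIPS*, 2015.

Avrim Blum, Adam Kalai, and John Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

Nataly Brukhim, Xinyi Chen, Elad Hazan, and Shay Moran. Online agnostic boosting via regret minimization. In *NeurIPS*, 2020.

Jiefeng Chen, Frederick Liu, Besim Avci, Xi Wu, Yingyu Liang, and Somesh Jha. Detecting errors and estimating accuracy on unlabeled data with self-training ensembles. In *NeurIPS*, 2021.

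Justin Y. Chen, Gregory Valiant, and Paul Valiant. Worst-case analysis for randomly collected data. In *NeurIPS*, 2020.

Ching-Yao Chuang, Antonio Torralba, and Stefanie Jegelka. Estimating generalization under distribution shifts via domain-invariant representations. In *ICML*, 2020.

Andrew Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

Vitaly Feldman, Satyen Kale, Vinod Raman, Kunal Talwar, and Ambuj Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

Dylan J. Foster, Alexander Rakhlin, and Karthik Sridharan. Online learning: Sufficient statistics and the Burkholder method. In *COLT*, 2018.

Saurabh Garg, Sivaraman Balakrishnan, Zachary C. Lipton, Behnam Neyshabur, and Hanie Sedghi. Leveraging unlabeled data to predict out-of-distribution performance. In *ICLR*, 2022.

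Michael Gastpar, Ido Nachum, Jonathan Shafer, and Thomas Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

Úrsula Hébert-Johnson, Michael P. Kim, Omer Reingold, and Guy N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

Michael P. Kim, Christoph Kern, Shafi Goldwasser, Frauke Kreuter, and Omer Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 119(4), 2022.

Licheng Liu and Mingda Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.

Kanad Pardeshi, Bryan Wilder, and Aarti Singh. OEUVRE: Online unbiased variance-reduced loss estimation. arXiv:2510.22744, 2025.

Gilles Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.

Mingda Qiao and Gregory Valiant. A theory of selective prediction. In *COLT*, 2019.

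Mingda Qiao and Gregory Valiant. Exponential weights algorithms for selective learning. In *COLT*, 2021.

Alexander Rakhlin, Karthik Sridharan, and Ambuj Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16:155–186, 2015.

# APPENDIX

## A MISSING PROOFS

Each $\mu_k$ is decreasing, and $\sum_{u\ge0}\mu_k(u)\le\frac13(T_k^{-1}+2)\le1$. The definition also gives

$$\mu_k(u)\ge\frac1{6T_k}\ \ (u\le T_k/2),\qquad \mu_j\le2^{(j-k)/2}\mu_k\ \ (j\ge k),\qquad \mu_j(u)-\mu_j(u+d)\le\frac{3d}{2T_j}\mu_j(u)\ \ (d\ge0). \tag{10}$$

Let $M_k(t):=\sum_{m\le t}\mu_k(t-m)|e_{m,k}(t)|$. Jensen's inequality gives $\|M_k\|_p\le A_k$.

Summing Eq. (5) yields, for $t\le u$,

$$\sum_{s=t+1}^uz_{m,k}(s)=T_k\big(e_{m,k}(u)-e_{m,k}(t)\big)+\sum_{s=t+1}^ue_{m,k}(s-1). \tag{11}$$

For $w\in W_k$ we have $T_k/4\le w<T_k/2$. Taking $m=t$ in Eq. (11) therefore gives

$$|\rho(t,w)|\le4|e_{t,k}(t+w)|+\frac1w\sum_{u=0}^{w-1}|e_{t,k}(t+u)|. \tag{12}$$

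### A.1 PROOF OF LEMMA 1

*Proof.* Let $H(x):=\int_0^xc(u)\,du\ge0$ and $H_s:=H(e_{m,k}(s))$. Since $c$ is $\lambda$-Lipschitz, Eq. (5) implies

$$T_k(H_s-H_{s-1})\le c(e)(z-e)+\frac{\lambda(z-e)^2}{2T_k}.$$

Multiply by $\mu_k(s-1-m)$ and sum over $s$. The left side is nonnegative by summation by parts, because the weights decrease, $H_s\ge0$ and $H_m=0$. ∎

### A.2 PROOF OF LEMMA 2

*Proof.* Fix a lag $0\le d<T_k/2$, and let $u=t+d\le n$ and $j>k$. Since $c$ is $\lambda$-Lipschitz and $c(0)=0$, the last part of Eq. (10) gives

$$\frac1\lambda\sum_m|\alpha_{m,j}(u)-\alpha_{m,j}(t)|\le\sum_{m\le u}\mu_j(u-m)|e_{m,j}(u)-e_{m,j}(t)|+\tfrac34\,2^{k-j}M_j(t). \tag{13}$$

Apply Eq. (11) at levels $j$ and $k$, and use $|z_{m,j}-z_{m,k}|\le\sum_{i=k+1}^jd_i$. Omitting the index $m$, we obtain

$$|e_j(u)-e_j(t)|\le2^{k-j}\Big[|e_k(u)|+|e_k(t)|+\frac1{T_k}\sum_{s=t+1}^u\Big(|e_k(s-1)|+|e_j(s-1)|+\sum_{i=k+1}^jd_i(s)\Big)\Big].$$

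Every moving average on the right is evaluated at some time $t'\le u$ and vanishes unless $m<t'$. In that case,

$$\mu_j(u-m)\le\mu_j(t'-m)\le2^{(j-k)/2}\mu_k(t'-m).$$

Hence the sum on the right of Eq. (13) is at most

$$2^{(k-j)/2}\Big[M_k(u)+M_k(t)+\frac1{T_k}\sum_{s=t+1}^uM_k(s-1)\Big]+\frac{2^{k-j}}{T_k}\sum_{s=t+1}^u\Big[M_j(s-1)+\sum_{i=k+1}^jd_i(s)\Big].$$

Take $\|\cdot\|_p$ in $t$ and sum over $j$. Time shifts do not increase the norm, and $d/T_k<1/2$, so

$$\frac1\lambda\|\Delta_k(\cdot,\cdot+d)\|_p\le\sum_{j>k}\Big[\tfrac52\,2^{(k-j)/2}A_k+\tfrac54\,2^{k-j}A_j+\tfrac12\,2^{k-j}\sum_{i=k+1}^jD_i\Big].$$

The right side is at most $6.1A_k+\sum_{j>k}2^{k-j}(\frac54A_j+D_j)$. Summing over the $2^k$ lags and multiplying by $2^{1-k}$ proves the lemma. ∎

### A.3 PROOF OF THEOREM 3

Here $p=2$ and $\lambda=1$. We first establish two lemmas.

**Lemma A.** For a bilinear loss, $D_k\le A_k$ for $k\ge2$, and $\sum_{k=1}^LA_k^2\le16$.

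*Proof.* Let $r_k(s):=\psi(y_s)-h_{s-1,k}(x_s)$. For $m<s$ we have $z_{m,k}(s)=\langle\phi(f_m(x_s)),r_k(s)\rangle$. With the abbreviations of Lemma 1,

$$r_{k-1}(s)=r_k(s)-\sum_{m<s}\mu\,e\,\phi(f_m(x_s)).$$

The subtracted vector has norm at most $M_k(s-1)$, which proves $D_k\le A_k$. By Jensen's inequality, its squared norm is at most $\sum_{m<s}\mu e^2$. Therefore $U_k:=\sum_{s=1}^{n+1}\|r_k(s)\|^2$ satisfies

$$U_{k-1}\le U_k-2\sum_{s,m}\mu ez+nA_k^2.$$

Use Lemma 1 with $(z-e)^2\le2z^2+2e^2$, $T_k\ge4$ and $|z|\le\|r_k(s)\|$. This gives

$$2\sum_{s,m}\mu ez\ge\tfrac32nA_k^2-\frac2{T_k}U_k,\qquad\text{and hence}\qquad U_{k-1}\le(1+2^{-k})U_k-\tfrac12nA_k^2.$$

Since $\prod_k(1+2^{-k})\le3$, every $U_k$ is at most $3U_L$. Summing over $k$ yields $\frac n2\sum_kA_k^2\le4U_L$. Finally, $h_{t,L}=0$, so $U_L\le n+1\le2n$. ∎

**Lemma B.** Fix $k$. For $0\le t<n$, let $I_t:=\{t+1,\dots,\min(t+2^k,n)\}$ and $e_k^*(t):=\max_{s\in I_t}|e_{t,k}(s)|$. For a bilinear loss,

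$$\|e_k^*\|_2\le C\sum_{i\le k}2^{(i-k)/4}A_i.$$

*Proof.* Fix the model $m=t$ and omit this index. For $2\le i\le k$, let $q_i:=e_i-\frac12e_{i-1}$. Then

$$e_k=2^{1-k}e_1+\sum_{i=2}^k2^{i-k}q_i. \tag{14}$$

Since $T_i=2T_{i-1}$, Eq. (5) gives

$$q_i(s)=\Big(1-\frac1{T_i}\Big)q_i(s-1)+\frac1{T_i}\Big(z_i(s)-z_{i-1}(s)+\tfrac12e_{i-1}(s-1)\Big),\qquad q_i(t)=0.$$

Thus $q_i$ is a moving average whose weights are at most $1/T_i$ and sum to at most one. The Cauchy–Schwarz inequality and $e_{i-1}(t)=0$ imply

$$\max_{I_t}|q_i|\le\Big(\frac1{T_i}\sum_{s\in I_t}d_i(s)^2\Big)^{1/2}+\Big(\frac1{T_i}\sum_{s\in I_t}e_{i-1}(s)^2\Big)^{1/2}.$$

Also, $\max_{I_t}|e_1|\le(\sum_{s\in I_t}e_1(s)^2)^{1/2}$.

By Eq. (10), $\mu_i(u)\ge2^{(i-k)/2}/(6T_k)$ for $i\le k$ and $u\le2^k$. Moreover, each $s$ belongs to at most $2^k$ of the sets $I_t$. Consequently,

$$\frac1n\sum_t\sum_{s\in I_t}e_{t,i}(s)^2\le6T_k2^{(k-i)/2}A_i^2,\qquad \frac1n\sum_t\sum_{s\in I_t}d_i(s)^2\le T_kD_i^2\le T_kA_i^2.$$

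As functions of $t$, the maxima of $|q_i|$ and $|e_1|$ therefore have norms at most $C2^{3(k-i)/4}(A_i+A_{i-1})$ and $C2^{3(k-1)/4}A_1$, respectively. Substituting into Eq. (14) proves the claim. ∎

*Proof of Theorem 3.* Let $w\in W_k$. Eq. (12) gives $|\rho(t,w)|\le5e_k^*(t)$. Since $\|\phi\|\le1$, the bracket in Eq. (7) is at most $\Delta_k(t,s-1)$ in absolute value. Hence

$$\max_{w\in W_k,\ t+w\le n}E(t,w)\le5e_k^*(t)+\overline\Delta_k(t).$$

By Lemmas 2, A and B, the norm of the right side is at most $C\sum_j2^{-|j-k|/4}A_j$. Young's convolution inequality bounds the sum over $k$ of the squared norms by $C\sum_jA_j^2$. Lemma A completes the proof. ∎

### A.4 PROOF OF LEMMA 5

*Proof.* Consider finite binary trees whose internal nodes have two children and are labeled by elements of $\mathbb A$. A single leaf is allowed. The signs $\sigma_i$ select a path from the root, with labels $a_1,\dots,a_\tau$, that reaches a leaf after $\tau$ steps. Define

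$$\Psi(h):=\sup_{\text{trees}}\ \mathbb E\Big[\sup_y\Big(h(y)+\sum_{i=1}^\tau\sigma_i\ell(a_i,y)\Big)-\varepsilon\tau\Big].$$

The single leaf gives $\Psi(h)\ge\sup h$.

For the upper bound, cut the path into blocks of $L$ steps. Condition on the signs preceding a block that the path enters. The expected supremum of that block's sum is at most $L\mathfrak R_L$. Indeed, extending its subtree to full depth $L$ can only increase this expectation, by Jensen's inequality. Therefore

$$\mathbb E\sup_y\sum_{i\le\tau}\sigma_i\ell(a_i,y)\le L\mathfrak R_L\,\mathbb E\lceil\tau/L\rceil\le L\varepsilon+\varepsilon\,\mathbb E\tau,$$

and $\Psi(h)\le\sup h+L\varepsilon$. The functional $\Psi$ is convex and monotone, and $\Psi(h+b)=\Psi(h)+b$ for constants $b$. Since $0\le\phi(a)\le1$, we get $0\le v\le1$. This proves (a).

Let $S_h(g):=\Psi(h+g)+\Psi(h-g)-2\Psi(h)$, which is nonnegative by convexity. Joining two trees under a root labeled $a$ shows that $S_h(\phi(a))\le2\varepsilon$. Since $S_h$ is convex and even, it follows that $0\le S_h(g)\le2\varepsilon$ whenever $r\le1$.

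For (b), we have

$$\Psi(h\pm\phi(a))\le\Psi(h)\pm v(h,a)+2\varepsilon.$$

The function $h+g$ is a convex combination of the functions $h+\operatorname{sign}(\beta_i)\phi(a_i)$, with weights $|\beta_i|$, and of $h$. Convexity gives (b).

For (c), first let $r\le1$ and put $h':=h+\frac12(g+\phi(a))$. Then

$$v(h+g,a)-v(h,a)=S_{h'}\Big(\frac{g+\phi(a)}2\Big)-S_{h'}\Big(\frac{g-\phi(a)}2\Big)\in[-2\varepsilon,2\varepsilon].$$

For larger $r$, add $g$ in $\lceil r\rceil$ equal steps. The case $r=0$ is trivial. ∎

### A.5 PROOF OF THEOREM 6

*Proof.* Let $\kappa:=\sup_a(\sup_y\ell(a,y)-\inf_y\ell(a,y))$. Hölder's inequality and the fourth moment give $\mathbb E|\sum_{i\le L}\sigma_i|\ge\sqrt{L/3}$. Taking all maps in Eq. (9) equal to one constant therefore yields

$$\mathfrak R_L(\ell)\ge\frac{\kappa}{2L}\,\mathbb E\Big|\sum_{i\le L}\sigma_i\Big|\ge\frac{\kappa}{4\sqrt L}. \tag{15}$$

If $\kappa=0$, then $R(t,w)$ can be computed without labels. Otherwise, replace $\ell$ by $(\ell(a,y)-\inf_{y'}\ell(a,y'))/\kappa$. The subtracted term is known to the monitor and contributes zero to Eq. (9), and the division scales the error and $\mathfrak R_L$ equally. We may thus assume $\kappa=1$.

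Take $\varepsilon:=4\mathfrak R_L\ge L^{-1/2}$ and use the method of Section 3.3, with $p=1$ and $\lambda=1/\varepsilon$.

*Step 1: the moving averages.* Fix $s\le n+1$, write $h_k:=h_{s-1,k}(x_s)$, and let $P_k:=\Psi(h_k)-h_k(y_s)$. Lemma 5(a) gives $P_0\ge0$ and $P_L\le L\varepsilon$. Since $\sum_m|\alpha_{m,k}(s-1)|\le1$, Lemma 5(b) gives

$$P_{k-1}\le P_k-\sum_{m<s}\alpha_{m,k}(s-1)z_{m,k}(s)+2\varepsilon.$$

Hence

$$\sum_{k=1}^L\sum_{m<s}\alpha_{m,k}(s-1)z_{m,k}(s)\le3L\varepsilon.$$

Sum over $s$ and apply Lemma 1. We have $c(e)e\ge|e|-\varepsilon$, $|z-e|\le2$ and $\sum_k2/T_k\le1$, so

$$n\sum_kA_k\le(n+1)\big(4L\varepsilon+1/\varepsilon\big)\le10\,nL\varepsilon. \tag{16}$$

Lemma 5(c) also gives $D_k\le2\varepsilon$.

*Step 2: the error in one octave.* For $w\in W_k$ and $0\le u\le w$, Eq. (10) gives $1/w\le24\mu_k(u)$. Moreover, $\sum_{w\in W_k}1/w\le1$. Eq. (12) then implies

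$$\frac1n\sum_{w\in W_k}\sum_{t\le n-w}\frac{|\rho(t,w)|}{w}\le96A_k+24A_k.$$

By Lemma 5(c), the bracket in Eq. (7) is at most $2\varepsilon(1+\Delta_k(t,s-1))$ in absolute value. Therefore

$$\frac1n\sum_{w\in W_k}\sum_{t\le n-w}\frac{E(t,w)}w\le120A_k+2\varepsilon+2\varepsilon\|\overline\Delta_k\|_1.$$

*Step 3: summation.* By Lemma 2 and Eq. (16), the sum of the right side over $k$ is at most $152\sum_kA_k+14L\varepsilon\le CL\varepsilon$. By Chebyshev's sum inequality, the normalizing constant of $\nu$ satisfies

$$\sum_{w=1}^n\frac{n-w+1}w\ge\frac n2\sum_{w=1}^n\frac1w\ge\frac{nL}4.$$

Hence $\mathbb E_\nu[E]\le C\varepsilon$. ∎

### A.6 PROOF OF THEOREM 7

*Proof.* Assume $\mathfrak R_L>0$. Choose maps $a_i$ and labels $y(\sigma)$, $\sigma\in\{\pm1\}^L$, such that

$$\sum_{i=1}^L\gamma_i\ge\tfrac45L\mathfrak R_L,\qquad\text{where }\gamma_i:=\mathbb E\big[\sigma_i\,\ell(a_i(\sigma_{<i}),y(\sigma))\big].$$

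Draw $J$ uniformly from $\{1,\dots,2L\}$, $U$ uniformly from $\{0,\dots,2^L-1\}$, and uniform signs $\xi_{i,b}$, all independently. For $0\le s\le n$ and $1\le i\le L$, define

$$B_i(s):=\Big\lfloor\frac{s+U}{2^{\max(J-i,0)}}\Big\rfloor,\qquad \sigma_i(s):=\xi_{i,B_i(s)}.$$

Take fixed distinct inputs and the labels $y_s:=y(\sigma(s))$. For $s>t$, set $f_t(x_s):=a_i(\sigma_{<i}(t))$, where $i$ is the least index with $B_i(s)\ne B_i(t)$, or $i=L$ if there is none. On all other inputs, let $f_t$ equal the constant $a_1$. Given $(J,U)$, the model $f_t$ depends only on $\sigma(t)$.

Fix a window $(t,w)$, and let $k\ge0$ be the largest integer with $2^{k+1}-1\le w$. Then $k\le L-1$ and $2^k>w/4$. For $1\le i\le L$, let $\Omega_i$ be the event that $J=i+k$ and $\lfloor(t+U)/2^k\rfloor$ is even. These events are disjoint, and each has probability $1/(4L)$.

Condition on a value of $(J,U)$ in $\Omega_i$. The block $I:=\{s:B_i(s)=B_i(t)+1\}$ has $2^k$ elements and lies inside the window. Let $\xi:=\xi_{i,B_i(t)+1}$ be its sign.

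The labels $y_s$ with $s\notin I$ and the models $f_0,\dots,f_t$ do not involve $\xi$. Hence $\xi$ is independent of $\widehat R(t,w)$ and of the terms of Eq. (1) outside $I$.

For $s\in I$, evenness gives $B_j(s)=B_j(t)$ for all $j<i$. Thus $f_t(x_s)=a_i(\sigma_{<i}(s))$ and $\xi=\sigma_i(s)$. It follows that

$$\mathbb E[E(t,w)\mid J,U]\ge\Big|\mathbb E\big[\xi\,(R-\widehat R)\mid J,U\big]\Big|=\frac{2^k}{w}|\gamma_i|\ge\frac{|\gamma_i|}4.$$

Summing over the events gives $\mathbb E[E(t,w)]\ge\frac1{16L}\sum_i|\gamma_i|\ge\mathfrak R_L/20$. ∎

### A.7 PROOF OF PROPOSITION 9

*Proof of (a).* Identify the finite bit strings with distinct elements of $\mathbb X$. Let $\theta_1,\dots,\theta_n$ be independent fair bits, $x_s=(\theta_1,\dots,\theta_s)$ and $y_s=0$. Let $f_t(x)$ be bit $t+1$ of $x$ if that bit exists, and $0$ otherwise. Then $R(t,w)=\theta_{t+1}$, which is independent of everything the monitor sees. ∎

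*Proof of (b).* Let $K:=4r+1$ and take fixed distinct inputs. Draw uniform signs $g_j(s)$ for $j\le K$ and $s\le n$, uniform signs $\theta_m$, and uniform indices $J_m\in\{1,\dots,K\}$, all independently. Define

$$y_s:=\mathbf 1_{\sum_jg_j(s)>0},\qquad f_m(x_s):=\begin{cases}y_s,&s\le m,\\ \frac12\big(1+\theta_mg_{J_m}(s)\big),&s>m,\end{cases}$$

and let the models vanish on all other inputs.

Fix a window $(t,w)$. The signs at times $s>t$ can equivalently be generated from independent uniform signs $g'_j(s)$ and $\xi(s)$, by setting

$$g_j(s)=g'_j(s)\quad(j\ne J_t),\qquad g_{J_t}(s)=\theta_t\,\xi(s).$$

Then $f_t(x_s)=\frac12(1+\xi(s))$ for $s>t$, so the monitor's initial information does not involve $(J_t,\theta_t)$.

Simulate the monitor, answering its requests for retired models with $g'$ in place of $g$ at times after $t$. Let $Q$ be the set of indices $J_m$ of the requested models, so $|Q|\le r$. The simulation does not involve $(J_t,\theta_t)$, and it coincides with the true run whenever $J_t\notin Q$.

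Call $j$ *pivotal* at $s$ if $\sum_{i\ne j}g'_i(s)=0$. If $J_t$ is pivotal at $s$, the loss of $f_t$ at $s$ is $(1-\theta_t)/2$. Otherwise, this loss does not depend on $\theta_t$. Averaging first over $\theta_t$ and then over $J_t$ gives

$$\mathbb E[E(t,w)]\ge\frac1{2Kw}\sum_{s=t+1}^{t+w}\mathbb E\,\big|\{j\notin Q:\ j\text{ is pivotal at }s\}\big|.$$

When $|\sum_jg'_j(s)|=1$, exactly $2r+1$ indices are pivotal, and at least $r+1$ of them lie outside $Q$. With $b:=(K+1)/2$, this event has probability $2\binom{2b}{b}4^{-b}\ge b^{-1/2}\ge K^{-1/2}$. Hence

$$\mathbb E[E(t,w)]\ge\frac{r+1}{2K^{3/2}}\ge\frac1{8\sqrt{4r+1}}.$$

For $r=0$, the middle expression equals $1/2$. ∎
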